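# Shannon Plus Elias–Butman: The Low-Distortion Limit of Linear Codes for AWGN Channels with Active Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit-variance Gaussian symbol is sent by a causal linear code over $T$ uses of an additive white Gaussian noise (AWGN) channel with active noisy feedback. Block-average power constraints give the forward and feedback links total signal-to-noise ratios (SNRs) $E$ and $B$. Two lower bounds on the mean-squared error (MSE) are classical: the Shannon bound $D=(1+E/T)^{-T}$ and the Elias–Butman bound $1/(1+E+B)$. We prove the stronger bound $M=(1+BD)/(1+E+B)$ and construct linear codes with MSE at most $(1+CM^{1/3})M$. Both results hold for all $T,E,B$, the constant $C$ is absolute, and the exponent $1/3$ cannot be increased. For $T\ge2$, the optimal linear MSE is therefore asymptotic to the *sum* of the two classical bounds whenever it tends to zero. Nam, Jang, Tripathi and Love recently showed that the Elias–Butman bound is asymptotically attained at fixed per-symbol SNRs. Our results determine how far that conclusion extends: as $E+B\to\infty$, it holds if and only if $BD\to0$.

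**Index Terms.** Gaussian channels, active feedback, linear codes, converse bounds.

## I. Introduction

Feedback leaves the capacity of a memoryless channel unchanged [2], but it greatly increases what simple codes can do. With noiseless feedback, a linear code conveys a Gaussian symbol at the Shannon distortion, which decays exponentially in the blocklength [3], [4]. With noisy feedback, the received SNR of a linear code is at most the sum of the total SNRs of the two links. This is the Elias–Butman bound [5], [6].

Nam *et al.* [1] showed that active linear feedback attains the Elias–Butman bound to first order when the blocklength grows and the per-symbol SNRs stay fixed. That conclusion cannot hold uniformly, since the bound diverges as the feedback noise vanishes. The Shannon bound, on the other hand, ignores feedback noise altogether. We therefore ask:

> *What is the smallest MSE of a causal linear code when the blocklength and the two link SNRs vary independently, and exactly when is the Elias–Butman bound attainable?*

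In the notation of the abstract, we prove

$$
M\le \mathrm{MMSE}^\star\le(1+CM^{1/3})M,\qquad M=\frac{1+BD}{1+E+B}. \tag{1}
$$

Thus one expression gives the optimum within an absolute factor everywhere, and within a factor $1+o(1)$ at low distortion. When $T\ge2$, $BD\to1$ and $M\to0$, the larger of the two classical bounds is too small by a factor of two.

**Related Work.** Elias [5] solved the case of two forward uses exactly and built longer schemes by substituting that network into itself. His two-use formula is $M$ with $T=2$. Butman [6] gave the general matrix formulation. The expression $M$ is the natural extrapolation of Elias's formula, and it may have been conjectured in this early literature, which we could not check in full. Our claim is to its proof and its uniform tightness.

For passive feedback, Chance and Love [7] gave a sharper converse and a scheme that approaches it. Mishra *et al.* [8] optimized over scalar-state encoders by dynamic programming. Codes with nonlinear transmitters, such as Modulo-SK [9], are outside our scope.

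The closest work is [1], whose achievability proof starts from a one-time feedback construction credited there to Tung and coauthors. With $\rho=B/E$, its final appendix proves

$$
\frac{B}{1+E+B}\le E+B-\mathrm{SNR}^\star\le2(1+\rho)\max\{1,\rho(1+2\rho)\}, \tag{2}
$$

where the upper bound requires that construction to be feasible. As $E\to\infty$, this gives first-order attainment when $B=o(E^{3/2})$. Table I compares the ranges.

| Result | Range in which $\mathrm{SNR}/(E+B)\to1$ |
|---|---|
| Estimate (2) from [1] | $B=o(T^{3/2})$ |
| Elias's two-use scheme [5] | $B=o(T^2)$ |
| This paper, $r$ feedback symbols ($r$ fixed) | if and only if $B=o(T^{r+1})$ |
| This paper, all linear codes | if and only if $B=o((1+P)^T)$ |

*Table I. Attainment of the Elias–Butman bound for $E=TP$, with $P$ fixed and $T\to\infty$.*

**Contributions.**

1. We prove a closed-form converse for all causal linear codes with active feedback. It implies the Shannon bound, the Elias–Butman bound and the lower bound in (2).
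2. We give an explicit design that, together with Elias's scheme, achieves (1). An example with three channel uses shows that the exponent $1/3$ is optimal.
3. We prove the same results under a limit on the number of feedback symbols. As a consequence, the gradient algorithm of [1] never outperforms Elias's two-use scheme when started from its two-tap initialization.

**Organization.** Section II gives the model and Section III the construction. Section IV states the converse and its tightness, Section V evaluates the bounds, and Section VI concludes. Full proofs are in the appendices.

**Notations.** Vectors and matrices are bold. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a scalar random variable, $\|w\|^2=\mathbb E[w^2]$. All constants implied by $O(\cdot)$ are absolute.

## II. System Model

We use the model of [1], with each link rescaled to unit noise variance:

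$$
y_t=x_t+n_t,\qquad \tilde y_t=v_t+z_t,\qquad t=0,\dots,T-1.
$$

The source $\theta$ and all $n_t,z_t$ are independent $\mathcal N(0,1)$ variables. The power constraints are

$$
\sum_t\|x_t\|^2\le E\triangleq\frac{TP_{\rm fw}}{\sigma_n^2},\qquad 
\sum_t\|v_t\|^2\le B\triangleq\frac{TP_{\rm fb}}{\sigma_z^2},
$$

with $E,B>0$. A causal linear scheme has the form

$$
\mathbf x=\mathbf g\theta+\mathbf F(\mathbf A\mathbf n+\mathbf z),\qquad \mathbf v=\mathbf A\mathbf y,
$$

where $\mathbf F$ is strictly lower triangular and $\mathbf A$ is lower triangular. The transmitter knows $(\mathbf{Ax})_t=\tilde y_t-(\mathbf{An}+\mathbf z)_t$, so an equivalent description is

$$
x_t\in\operatorname{span}(\theta,\tilde y_0,\dots,\tilde y_{t-1}),\qquad v_t\in\operatorname{span}(y_0,\dots,y_t).
$$

The optimal decoder is linear, and $\mathrm{MMSE}=1/(1+\mathrm{SNR})$.

For $1\le K\le T$, call a scheme **$K$-phase** if at most $K-1$ of $v_0,\dots,v_{T-2}$ are nonzero. Every scheme is $T$-phase. Let $\mathrm{MMSE}_K^\star$ be the infimum of the MMSE over feasible $K$-phase schemes, and let $\mathrm{SNR}_K^\star$ be the corresponding SNR. Define

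$$
L=1+E+B,\qquad D_K=(1+E/K)^{-K},\qquad M_K=\frac{1+BD_K}{L}.
$$

Since $(1+E)D_K\le1$,

$$
M_K\ge\max\{D_K,1/L\}. \tag{3}
$$

## III. A Factorized Schalkwijk–Kailath Design

The design keeps the product $\mathbf{FA}$ equal to the noise-cancelling matrix of the noiseless Schalkwijk–Kailath (SK) scheme. It then chooses the two factors to control the feedback noise. Optimizing the factors of a fixed product is an idea used for time-invariant control over noisy channels in [10].

Fix a length $k\ge2$ and parameters $P,\Delta,a>0$. Put $\beta=(1+P)^{-1/2}$. For $0\le j,t<k$, define

$$
g_t=\sqrt P\,\beta^t,\qquad q_t=\sqrt P\,\beta^{t+2},\qquad N_{tj}=-P\beta^{t-j}\,\mathbf 1\{t>j\}.
$$

Let $\nu=\|\mathbf N\|_*$ and $\mathbf h=\mathbf N^{\mathsf T}\mathbf q$. The last coordinate vector $\mathbf u$ spans $\ker\mathbf N$, so the matrices

$$
\mathbf X_0=\frac{\nu}{\Delta}(\mathbf N^{\mathsf T}\mathbf N)^{1/2}+\frac{\mathbf u\mathbf u^{\mathsf T}}{1+P+\Delta},\qquad 
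\mathbf X=\mathbf X_0+a\,\mathbf h\mathbf h^{\mathsf T}
$$

are positive definite. Cholesky factorization in reversed order gives an invertible lower triangular $\mathbf A$ with $\mathbf A^{\mathsf T}\mathbf A=\mathbf X$. Set $\mathbf F=\mathbf N\mathbf A^{-1}$, which is strictly lower triangular.

The rank-one term protects the direction in which feedback noise reaches the estimate. The term $\mathbf X_0$ limits the forward energy spent on retransmitting feedback noise. The last feedback symbol is never used and can be omitted, so the scheme is $k$-phase.

> **Theorem 1 (Performance of the design).** Suppose $2\le k\le T$ and $kP+\Delta\le E$. Put
> $$d=(1+P)^{-k},\qquad H=3+\nu^2\,\frac{1+P+\Delta}{\Delta}.$$
> If $B>H$, the design with $a=(B-H)/(1+2d\Delta)$ is feasible, and
> $$\mathrm{MMSE}\le d+\frac{1+2d\Delta}{B-H}. \tag{4}$$
> Moreover,
> $$\nu\le\min\left\{k\sqrt P,\ \tfrac12kP\lceil\log_2k\rceil\right\}. \tag{5}$$

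*Proof.* Feedback noise adds at most $\Delta$ to the forward energy of the SK scheme and at most $1/a$ to its error. Appendix A proves these facts, bounds the feedback energy, and establishes (5). ∎

## IV. Converse Bound and Uniform Achievability

### A. The Converse

> **Theorem 2 (Converse).** Every feasible $K$-phase causal linear scheme satisfies
> $$\mathrm{MMSE}\ge\frac1L\left(1+B\max\left\{D_K,\frac4{(L+1)^2}\right\}\right)\ge M_K. \tag{6}$$

*Proof.* We track the least error that one more forward transmission of energy $s$ could achieve, as a function of $s$. After a forward use, this function is at least a shift of its predecessor. After a feedback use, it is at least an explicit mixture of two earlier values. An induction gives (6); see Appendix B. ∎

By (3), the term $D_K$ gives both classical converses. The other term covers the lower bound in (2), which reads $L\cdot\mathrm{MMSE}\ge1+B/(L^2-B)$. Indeed, $B\le L-1$ gives

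$$
4(L^2-B)-(L+1)^2\ge3(L-1)^2>0.
$$

*Remark.* Theorem 2 needs only the transmitter to be linear. Suppose $\mathbf x=\mathbf g'\theta+\mathbf F'\tilde{\mathbf y}$ with $\mathbf F'$ strictly lower triangular, and let $v_t$ be any function of $y_0,\dots,y_t$. The Gaussian vector

$$
\mathbf y'=\mathbf y-\mathbf F'\mathbf v=\mathbf g'\theta+\mathbf F'\mathbf z+\mathbf n
$$

generates the same filtration as $\mathbf y$. Project all inputs onto the linear span of $(\theta,\mathbf n,\mathbf z)$. By Gaussianity, the projection of $v_t$ lies in $\operatorname{span}(y'_0,\dots,y'_t)$. The result is a linear scheme with the same $\mathbf y'$, the same MMSE, and no larger energies.

### B. Tightness

> **Theorem 3 (Uniform achievability).**
>
> (i) If $K\le2$, then $\mathrm{MMSE}^\star_K=M_K$ for every $T\ge K$.
>
> (ii) There is an absolute constant $C$ such that, for all $1\le K\le T$ and $E,B>0$,
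> $$\mathrm{MMSE}_K^\star\le\big(1+CM_K^{1/3}\big)M_K.$$
>
> (iii) Let $T=K=3$, $E=3P$ and $B=P^3$, with $P\ge35$. Then $M_3\le2/P^3$ and
> $$\mathrm{MMSE}_3^\star\ge\big(1+M_3^{1/3}/1100\big)M_3.$$
> Hence (ii) fails for every exponent larger than $1/3$.

*Proof.* Elias's scheme attains the converse for $K=2$, and it gives (ii) when $E\ge L^{2/3}$. Theorem 1 covers the remaining parameters; see Appendix C. Part (iii) retains two terms that the induction for Theorem 2 discards; see Appendix D. ∎

### C. Consequences

> **Corollary 1 (Range of the Elias–Butman bound).** For $K\ge2$,
> $$\mathrm{MMSE}_K^\star=\left(D_K+\frac1{1+E+B}\right)\big(1+O(M_K^{1/3})\big). \tag{7}$$
> For all $K$,
> $$0\le\frac1{1+BD_K}-\frac{1+\mathrm{SNR}_K^\star}{L}\le CL^{-1/3}. \tag{8}$$
> Along any sequence of parameters with $E+B\to\infty$, we therefore have $\mathrm{SNR}_K^\star/(E+B)\to1$ if and only if $BD_K\to0$.

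*Proof.* For $K\ge2$ we have $1+E\le2D_2^{-1/2}\le2D_K^{-1/2}$. By (3),

$$
0\le D_K+1/L-M_K=D_K(1+E)/L\le2M_K^{3/2},
$$

so Theorems 2 and 3 give (7). They also place $(1+\mathrm{SNR}_K^\star)/L$ between $(1-CM_K^{1/3})/(LM_K)$ and $1/(LM_K)$. Since $M_K^{-2/3}/L\le L^{-1/3}$, (8) follows. ∎

> **Corollary 2 (The two-tap initialization).** Start Algorithm 1 of [1] from a pair in which $\mathbf A$ is supported on its first row and $\mathbf F$ on its first column. Then every feasible iterate satisfies
> $$\mathrm{MMSE}\ge\frac{1+B(1+E/2)^{-2}}{1+E+B},$$
> for every $T\ge2$ and every choice of stepsizes.

*Proof.* The envelope gradients in [1, App. D] have the form

$$
\nabla_{\mathbf F}\mathcal V=\mathbf U_1\mathbf A^{\mathsf T}+\mathbf U_2\mathbf F,\qquad 
\nabla_{\mathbf A}\mathcal V=\mathbf F^{\mathsf T}\mathbf U_3+\mathbf A\mathbf U_4
$$

for certain matrices $\mathbf U_i$. If row $t$ of $\mathbf A$ and column $t$ of $\mathbf F$ vanish, so do row $t$ of $\nabla_{\mathbf A}\mathcal V$ and column $t$ of $\nabla_{\mathbf F}\mathcal V$. The causal projection preserves these zeros. Every iterate is thus two-phase, and Theorem 2 applies. ∎

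The initialization in the achievability proof of [1] has this form. Corollary 2 does not restrict other initializations.

## V. Numerical Results

Table II evaluates the formulas for $T=20$ and $E=20$. For Theorem 1 we take $k=20$, $\Delta=4\cdot10^4/B$ and $P=1-\Delta/20$. Then (5) gives $\nu^2\le400$, so $H\le403+B/50$.

| $B$ | Larger classical bound | Converse (6) | Achievable (4) | Best two-phase scheme |
|---|---|---|---|---|
| $10^5$ | 10.00 | 10.95 | 11.42 | 8273 |
| $10^6$ | 1.000 | 1.953 | 1.994 | 8265 |
| $10^7$ | 0.954 | 1.053 | 1.058 | 8265 |

*Table II. MSE in units of $10^{-6}$.*

At $B=10^6$, the new bounds locate the global linear optimum to about 2%. Both classical bounds lie about 3 dB below it.

## VI. Conclusion

Under block-average power constraints, with $T\ge2$ and vanishing distortion, the optimal linear MSE is asymptotically the sum of the Shannon and Elias–Butman bounds. This identifies the exact range in which the Elias–Butman bound is attainable to first order, for any limit on the number of feedback symbols. We have not optimized the constant $C$, and we do not determine the exact optimum for three or more phases.

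## Appendix A: Proof of Theorem 1

*a) The noiseless scheme.* Define $\xi_0=\theta$ and

$$
y_t^0=\sqrt P\,\xi_t+n_t,\qquad 
\xi_{t+1}=\beta^{-1}\big(\xi_t-\sqrt P\beta^2y_t^0\big)=\beta\xi_t-\sqrt P\beta\,n_t.
$$

By induction, $\xi_t$ has unit variance and is orthogonal to $y^0_0,\dots,y^0_{t-1}$. The input vector is $\mathbf g\theta+\mathbf{Nn}$ and has energy $kP$. The output covariance is $(1+P)\mathbf I$. Telescoping gives

$$
\theta-\mathbf q^{\mathsf T}\mathbf y^0=\beta^k\xi_k=d\theta-\mathbf r^{\mathsf T}\mathbf n,\qquad r_j=\sqrt P\,\beta^{2k-j}.
$$

This error has variance $d$. Comparing coefficients of $\mathbf n$ gives $\mathbf r=\mathbf q+\mathbf h$. Since $0<r_j\le q_j$,

$$
\|\mathbf r\|^2\le d,\qquad 
\|\mathbf h\|^2\le\|\mathbf q\|^2=\frac{1-d}{1+P},\qquad 
\mathbf N^{\mathsf T}\mathbf h=\mathbf N^{\mathsf T}\mathbf r-\mathbf h. \tag{9}
$$

*b) Forward energy and error.* Because $\mathbf{FA}=\mathbf N$, we have $\mathbf y=\mathbf y^0+\mathbf{Fz}$ and $\mathbf{FF}^{\mathsf T}=\mathbf N\mathbf X^{-1}\mathbf N^{\mathsf T}$. Also,

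$$
\|\mathbf F\|_F^2\le\operatorname{tr}(\mathbf N\mathbf X_0^{-1}\mathbf N^{\mathsf T})=\frac\Delta\nu\operatorname{tr}\big((\mathbf N^{\mathsf T}\mathbf N)^{1/2}\big)=\Delta.
$$

The forward energy is therefore at most $kP+\Delta$.

The Sherman–Morrison formula gives $\mathbf h^{\mathsf T}\mathbf X^{-1}\mathbf h\le1/a$. The decoder $\mathbf q^{\mathsf T}\mathbf y$ thus has error $d+\mathbf h^{\mathsf T}\mathbf X^{-1}\mathbf h\le d+1/a$, which is (4).

*c) Feedback energy.* This equals

$$
\operatorname{tr}\big(\mathbf X\operatorname{Cov}(\mathbf y)\big)
=(1+P)\operatorname{tr}\mathbf X_0+\operatorname{tr}(\mathbf X_0\mathbf{FF}^{\mathsf T})
+a(1+P)\|\mathbf h\|^2+a\|\mathbf X^{-1/2}\mathbf N^{\mathsf T}\mathbf h\|^2.
$$

The first two terms total at most $(1+P+\Delta)\operatorname{tr}\mathbf X_0=H-2$. By (9), the third is at most $a$, and the fourth is at most

$$
2a\|\mathbf F^{\mathsf T}\mathbf r\|^2+2a\,\mathbf h^{\mathsf T}\mathbf X^{-1}\mathbf h\le2ad\Delta+2.
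$$

The total is at most $H+a(1+2d\Delta)=B$.

*d) The nuclear norm.* Since $\|\mathbf N\|_F^2\le kP$, we have $\nu\le\sqrt k\,\|\mathbf N\|_F\le k\sqrt P$.

For the second bound, split the indices into consecutive intervals of lengths $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. The lower off-diagonal block of $\mathbf N$ has rank one and entries of modulus at most $P$. Its nuclear norm is therefore at most $kP/2$. Repeat the splitting within the diagonal blocks. There are $\lceil\log_2k\rceil$ levels, and each contributes at most $kP/2$. ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal X$ and $\mathcal Y$ be finite-dimensional spaces of square-integrable random variables. They represent the knowledge of the transmitter and of the receiver. Let $Q$ be the orthogonal projection onto $\mathcal Y^\perp$. Define

$$
\phi(0)=\|Q\theta\|^2,\qquad 
\phi(s)=\min_{w\in\mathcal X}\left\{\|Q(\theta-w)\|^2+\frac{\|w\|^2}{s}\right\}\quad(s>0). \tag{10}
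$$

Thus $\phi(0)$ is the current MMSE. One more forward use of energy $s$ achieves error $\phi(s)$. To see this, take a minimizer $w\ne0$, send $\sqrt s\,w/\|w\|$, and from the output $y$ form the estimate

$$
(I-Q)(\theta-w)+\|w\|\,y/\sqrt s.
$$

If the minimizer is zero, no transmission is needed.

> **Lemma 1 (One channel use).** Let $n$ and $z$ have unit norm and be orthogonal to $\theta$, $\mathcal X$ and $\mathcal Y$. Write $\phi^+$ for (10) after the stated change.
>
> (a) Suppose $x\in\mathcal X$, $\|x\|^2\le e$, and $x+n$ is adjoined to $\mathcal Y$. Then $\phi^+(s)\ge\phi(s+e)$ for $s\ge0$.
>
> (b) Suppose $v\in\mathcal Y$, $\|v\|^2\le f$ with $f>0$, and $v+z$ is adjoined to $\mathcal X$. Then, for $s\ge0$,
> $$\phi^+(s)\ge c\,\phi(0)+(1-c)\,\phi(s+f),\qquad c=\frac{f}{(1+s)(s+f)}.$$
> Equality holds if $\mathcal Y=\operatorname{span}(v)$ and $\|v\|^2=f$.

*Proof.* (a) The case $e=0$ is immediate, so let $e>0$. Let $\alpha$ be the coefficient of $x+n$ in the estimate. Then

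$$
\phi^+(s)=\min_{w\in\mathcal X,\ \alpha\in\mathbb R}\left\{\|Q(\theta-w-\alpha x)\|^2+\alpha^2+\|w\|^2/s\right\},
$$

where $w$ and the last term are omitted when $s=0$. By Cauchy–Schwarz,

$$
\|w+\alpha x\|^2\le(s+e)\big(\|w\|^2/s+\alpha^2\big).
$$

Since $w+\alpha x\in\mathcal X$, the claim follows.

(b) At $s=0$, both sides equal $\phi(0)$. Let $s>0$. An element of the enlarged space has the form $w+\alpha(v+z)$ with $w\in\mathcal X$. Put $p=\alpha v\in\mathcal Y$. The cost of this element in (10) is

$$
\|Q(\theta-w)\|^2+\frac{\|w+p\|^2+(1+s)\alpha^2}{s}.
$$

Use $\alpha^2\ge\|p\|^2/f$ and minimize over all $p\in\mathcal Y$. The minimizer is $p=-f(I-Q)w/(1+s+f)$, so the cost is at least

$$
\|Q(\theta-w)\|^2+\frac{f\|Qw\|^2+(1+s)\|w\|^2}{s(1+s+f)}. \tag{11}
$$

Neither step loses anything under the stated equality conditions. Now

$$
1-c=\frac{s(1+s+f)}{(1+s)(s+f)}.
$$

Substituting $w=(1-c)\tilde w$ and expanding the squares turns (11) into

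$$
c\|Q\theta\|^2+(1-c)\left(\|Q(\theta-\tilde w)\|^2+\frac{\|\tilde w\|^2}{s+f}\right).
$$

Minimizing over $\tilde w\in\mathcal X$ proves (b). ∎

*a) Phases.* Given a $K$-phase scheme, mark $K$ slots, including slot $T-1$, so that $v_t=0$ in every unmarked slot. The marked slots divide the forward uses into $K$ phases, each followed by one feedback use. Choose upper bounds $e_j$ and $f_j$ on the forward and feedback energies of phase $j$, with

$$
\sum_{j=0}^{K-1} e_j=E,\qquad \sum_{j=0}^{K-1} f_j=B.
$$

Initially, let $\mathcal Y=\{0\}$, and let $\mathcal X$ be spanned by $\theta$ and the noises $z_t$ of all unmarked slots. Then $\phi(s)=1/(1+s)$. Adjoin the forward outputs and the marked feedback outputs in chronological order. Lemma 1 applies at each step, except for feedback steps with $f_j=0$, which leave $\phi$ unchanged.

At any stage, define the following quantities:

- $\ell$ is one plus the sum of the $e_j$ and $f_j$ used so far;
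- $b$ is the sum of the $f_j$ used so far;
- $d$ is the product of $(1+e_j)^{-1}$ over the completed forward phases.

Put $\psi(s)=(\ell+s)\phi(s)-1$, so that $\psi=0$ initially. By Lemma 1, a forward phase of energy $e$ gives

$$
\psi^+(s)\ge\psi(s+e). \tag{12}
$$

Since $c(s+f)=f/(1+s)$, a feedback use of energy $f$ gives

$$
\psi^+(s)\ge c\,\psi(0)+(1-c)\,\psi(s+f)+\frac{f\,\phi(0)}{1+s}. \tag{13}
$$

*b) Induction.* We claim that at every stage, for all $s\ge0$,

$$
\psi(s)\ge\frac{bd}{1+s}\qquad\text{and}\qquad\psi(s)\ge\frac{4b}{(\ell+1+s)^2}. \tag{14}
$$

Both inequalities hold initially. By (12), a forward phase preserves the first because $1+s+e\le(1+s)(1+e)$. It preserves the second because $\ell$ increases by $e$.

Consider a feedback use. Since $d(\ell-b)\le1$, the first inequality at $s=0$ gives

$$
\phi(0)\ge\frac{1+bd}{\ell}\ge\max\{d,1/\ell\}.
$$

We also have the identity

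$$
c+\frac{1-c}{1+s+f}=\frac1{1+s}. \tag{15}
$$

Hence (13) gives $\psi^+(s)\ge(b+f)d/(1+s)$. It also gives

$$
\psi^+(s)\ge\frac{4b}{(\ell+f+1+s)^2}+\frac{f}{\ell(1+s)}\ge\frac{4(b+f)}{(\ell+f+1+s)^2},
$$

because $4\ell(1+s)\le(\ell+1+s)^2$. This proves (14).

At the end, $\ell=L$, $b=B$ and $\phi(0)=\mathrm{MMSE}$. The AM–GM inequality gives $d\ge D_K$. Setting $s=0$ in (14) proves (6). ∎

## Appendix C: Proof of Theorem 3(i) and (ii)

*a) One or two phases.* For $K=1$, sending $\sqrt E\,\theta$ gives error $1/(1+E)=M_1$.

For $K=2$, we rederive Elias's scheme [5]. Put $e=E/2$ and send $x_0=\sqrt e\,\theta$. Direct minimization in (10) gives $\phi(s)=1/(1+e+s)$, so $\psi=0$. Feed back a multiple of $y_0$ with energy $B$. Equality holds in (13), so

$$
\psi(s)=\frac{B}{(1+e)(1+s)}.
$$

A second forward use of energy $e$ achieves $\phi(e)=M_2$. With Theorem 2, this proves (i).

*b) Reductions for (ii).* Let $K\ge3$, and write $M=M_K$, $D=D_K$ and $\varepsilon=M^{1/3}$. Since $\mathrm{MMSE}_K^\star\le1$, we may assume that $\varepsilon$ is smaller than a suitable absolute constant. By (3), $L\ge\varepsilon^{-3}$ and $D\le\varepsilon^3$.

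If $E\ge L^{2/3}$, part (i) gives

$$
\mathrm{MMSE}_K^\star\le M_2\le\frac{1+4B/E^2}{L}\le(1+4\varepsilon)M.
$$

Assume from now on that $E<L^{2/3}$. Then $B\ge(1-2\varepsilon)L\ge\varepsilon^{-3}/2$, and

$$
D+1/B=ML/B\le(1+4\varepsilon)M.
$$

It suffices to find $2\le k\le K$ and $P,\Delta>0$ with $kP+\Delta\le E$ such that, in the notation of Theorem 1,

$$
d\le D+O(\varepsilon^4),\qquad d\Delta=O(\varepsilon),\qquad H=O(\varepsilon^{-2}). \tag{16}
$$

Indeed, $H/B$ is then $O(\varepsilon)$, and (4) gives

$$
\mathrm{MMSE}_K^\star\le D+O(\varepsilon M)+\frac{1+O(\varepsilon)}B\le(1+O(\varepsilon))M.
$$

Define

$$
\delta=\max\{D,\varepsilon^4\},\qquad P_1=\delta^{-1/K}-1,\qquad E_1=KP_1,\qquad \lambda=4\log_2(1/\varepsilon).
$$

Then $\varepsilon^4\le\delta\le\varepsilon^3$, $E_1\le E$, and $K\log_2(1+P_1)\le\lambda$.

*c) The case $P_1\ge1$.* Here $K\le\lambda$. Put $\eta=\varepsilon^4/\delta\le1$ and choose

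$$
k=K,\qquad \Delta=\eta(1+P_1),\qquad P=P_1-\Delta/K.
$$

Then $P\ge P_1/3>0$ and $kP+\Delta=E_1$. We have

$$
d=\delta(1-\eta/K)^{-K}\le\delta\exp(2\eta)\le\delta(1+7\eta)\le D+8\varepsilon^4.
$$

Also $d\Delta\le8\delta^{1-1/K}\le8\varepsilon^2$. By the first bound in (5),

$$
H-3\le\frac{2K^2P}{\eta}\le2K^2\delta^{1-1/K}\varepsilon^{-4}\le2K^2\varepsilon^{-1-3/K}.
$$

The last expression equals $18\varepsilon^{-2}$ for $K=3$. For $K\ge4$, it is at most $2\lambda^2\varepsilon^{-7/4}=O(\varepsilon^{-2})$. Thus (16) holds.

*d) The case $P_1<1$.* Here $\ln(1+P_1)\le P_1\le\log_2(1+P_1)$, so

$$
1<\ln(1/\delta)\le E_1\le\lambda.
$$

Choose

$$
k=\min\{K,\lceil\varepsilon^{-2}\rceil\},\qquad \Delta=\varepsilon,\qquad P=(E_1-\varepsilon)/k.
$$

Then $kP+\Delta=E_1$. Also $0<P\le1$, since $P<P_1$ when $k=K$ and $P\le\lambda\varepsilon^2$ otherwise. Moreover,

$$
\ln(1/d)\ge k\ln(1+E_1/k)-\varepsilon\ge\ln(1/\delta)-\tfrac12\lambda^2\varepsilon^2-\varepsilon.
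$$

For $k=K$, the second inequality follows from $K\ln(1+P_1)=\ln(1/\delta)$. For $k<K$, it follows from $\ln(1+x)\ge x-x^2/2$.

Hence $d\le\delta(1+O(\varepsilon))\le D+O(\varepsilon^4)$, and $d\Delta\le\varepsilon$. The second bound in (5) gives $\nu=O(\lambda^2)$, so $H=O(\lambda^4/\varepsilon)=O(\varepsilon^{-2})$. Thus (16) holds in this case too. ∎

## Appendix D: Proof of Theorem 3(iii)

*a) A refined three-use converse.* Use the notation of Appendix B. The last feedback symbol is irrelevant, so take $f_2=0$ and $f_0+f_1=B$.

After the second forward use, (12) and (13) give

$$
\psi(s)\ge\frac{f_0}{(1+e_0)(1+e_1+s)}.
$$

At $s=0$, this implies

$$
\phi(0)\ge\frac1{(1+e_0)(1+e_1)}\left(1+\frac{e_0e_1}{1+e_0+e_1+f_0}\right).
$$

With $c$ evaluated at $(s,f)=(e_2,f_1)$, identity (15) yields

$$
\frac{c}{1+e_1}+\frac{1-c}{1+e_1+e_2+f_1}
=\frac1{(1+e_1)(1+e_2)}\left(1+\frac{e_1e_2}{1+e_1+e_2+f_1}\right).
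$$

Apply (13) and then (12). With $d=\prod_{j=0}^2(1+e_j)^{-1}$, we obtain

$$
L\cdot\mathrm{MMSE}\ge1+d\left(B+\frac{f_0e_1e_2}{1+e_1+e_2+f_1}+\frac{f_1e_0e_1}{1+e_0+e_1+f_0}\right). \tag{17}
$$

If $f_1=0$, the same inequality follows from (12) alone.

*b) Evaluation.* Let $E=3P$ and $B=P^3$, with $P\ge35$. Then

$$
L\le2B,\qquad \frac1{8P^3}\le D_3\le\frac1{P^3},\qquad d\ge D_3.
$$

If $d\ge2D_3$, then (17) gives $L(\mathrm{MMSE}-M_3)\ge BD_3\ge1/8$.

Suppose instead that $d<2D_3$. Any two of the factors $1+e_j$ have product at most $(1+3P/2)^2$. Each factor therefore satisfies

$$
1+e_j\ge\frac{(1+P)^3}{2(1+3P/2)^2}\ge\frac29(1+P),
$$

so $e_j\ge P/5$. Both denominators in (17) are at most $L$. Hence

$$
L(\mathrm{MMSE}-M_3)\ge D_3\cdot\frac{P^2}{25}\cdot\frac BL\ge\frac1{400P}.
$$

Finally, $LM_3=1+BD_3\le2$, and so $M_3\le2/P^3$. In both cases,

$$
\frac{\mathrm{MMSE}}{M_3}-1\ge\frac1{800P}\ge\frac{M_3^{1/3}}{1100}.
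$$

This holds for every feasible scheme, which proves (iii). ∎
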